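# THE COMMUNICATION COST OF CONDITIONING A DEEP NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structured variational families split the weights of a Bayesian neural network into independent blocks, and mixtures restore dependence between the blocks. We determine the order of the log component count this requires, for every partition of the weights and every fixed depth of at least two hidden layers. With a Gaussian prior, fixed data and width $N$, approximating the posterior to a small fixed KL tolerance costs $\Theta(N^2/b)$. Here $b$ is the number of a neuron's *incoming* weights that share a block, or a quantile of that number for irregular partitions. The only exception is a partition in which one block holds nearly all of every layer; one component then suffices. Mean-field mixtures therefore cost $\Theta(N^2)$, even if each neuron's outgoing weights may be arbitrarily dependent. Dependence among incoming weights lowers the cost to $\Theta(N)$, and dependence within whole layers does not lower its order further. The obstruction reaches predictions: at bounded prior KL, mean-field mixtures with $e^{o(N^2)}$ components keep at least 68% of the limiting prior output variance for ReLU, and all of it for tanh. We also find the exact KL tolerance at which their cost jumps from $o(N^2)$ to $\Theta(N^2)$. Up to constants, the best mixture records the messages that the blocks would exchange in a forward pass.

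## 1 INTRODUCTION

Most variational families for Bayesian neural networks begin with a partition of the weights. Mean-field inference separates all of them, while matrix-variate families separate only the layers (Louizos & Welling, 2016). Mixtures, hierarchical models and semi-implicit models then couple the blocks through a shared label (Jaakkola & Jordan, 1998; Ranganath et al., 2016; Yin & Zhou, 2018). We ask which weights should share a block, and how much the label must carry when they do not.

Earlier work points in different directions. Two hidden layers make mean-field predictive distributions very expressive (Foong et al., 2020), and Farquhar et al. (2020) argue that depth can replace weight dependence. Those existence results do not control the KL to the prior. Optimal diagonal Gaussians ignore the data in wide networks with odd activations (Coker et al., 2022). In shallow linear networks, power-law tempering restores either the mean or the variance, but not both (Zhang & Randrianarisoa, 2026). Dependence across layers improves fitted bounds (Ober & Aitchison, 2021).

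The closest work is *The Representation Cost of Conditioning* (Anonymous, 2027), which measures dependence by the number $L$ of mixture components. It treats one hidden layer and two partitions, individual weights and whole neurons. Both need $\log L=\Theta(N)$ to approximate the posterior, and greater depth is left open. A shallow network has $\Theta(N)$ weights and $\Theta(N)$ neurons, so this result does not reveal which of the two is being counted. Its proof writes the output as a sum of conditionally independent neuron terms. In a deep network with an arbitrary partition, one block can affect all of those terms.

We solve the problem for all partitions at once. Give each block to a separate party, and let the parties run a forward pass by posting rounded partial sums on a shared board. If each neuron receives its $N$ inputs in groups of $b$, they post order $N^2/b$ numbers. Theorem 1 shows that this is also the order of the minimum $\log L$.

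For example, take a ReLU network with two hidden layers and one observation, with prior output variance $1$ and noise variance $0.1$. The limiting posterior variance is $1/11$. A mean-field mixture with $\log L=o(N^2)$ stays asymptotically at least $2.38$ nats from the posterior. At bounded prior KL, its limiting variance is at least $1-1/\pi\approx0.68$. Making each column of each weight matrix a block still leaves variance at least $1/2-1/\pi\approx0.18$. Making each row a block permits any fixed accuracy with $\log L=O(N)$.

The lower bound builds on communication complexity, whose methods have been applied to mixtures of products before (Martens & Medabalimi, 2014). Chakrabarti & Regev (2012) show that the inner product of two independent high-entropy vectors cannot concentrate; Sherstov (2012) gives another proof of the resulting communication bound. We extend the chain-rule argument of Chakrabarti and Regev to multi-affine functions of several vectors, and identify the covariance that survives. We combine it with a Fisher-information inequality in the style of Stam (1959) and Zamir & Feder (1993).

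The order $N^2/b$ agrees with the $\Omega(k/\epsilon^2)$ bound of Woodruff & Zhang (2012) for the squared norm of a sum held by $k$ parties, at $k=N/b$ and $\epsilon=N^{-1/2}$. Their bound concerns protocols on a specially constructed input distribution. Here the prior fixes the distribution, and a mixture need not come from any protocol.

## 2 BLOCK-FACTORIZED MIXTURES AND THE FORWARD PASS

Fix $D\ge2$ hidden layers of width $N$ and an input dimension $d$. The weights $\theta$ consist of $W^1\in\mathbb R^{N\times d}$, the *interior* matrices $W^2,\dots,W^D\in\mathbb R^{N\times N}$, and the readout $W^{D+1}=a^T$. Under the prior $U_N$ their entries are independent standard Gaussians. The network is

$$z^1(h)=W^1h,\qquad x^l=\varphi(z^l),\qquad z^{l+1}=N^{-1/2}W^{l+1}x^l,\qquad F_N=z^{D+1}.\tag{1}$$

We write $\gamma$ for standard Gaussian measure in any dimension and $G$ for a draw from it. The observed inputs $H=(h_1,\dots,h_s)$ and the negative log likelihood $V:\mathbb R^s\to[0,\infty)$ do not depend on $N$. We make three assumptions.

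- **Activation.** $\varphi$ is Lipschitz and not affine, and $\mathbb E\varphi'(\sigma G)\ne0$ for all $\sigma>0$. ReLU, tanh, sigmoid, softplus and GELU qualify.
- **Inputs.** The observed inputs are nonzero, and no coordinate vanishes on all of them.
- **Likelihood.** $V$ is convex, has at most quadratic growth, and is not constant on any line through the origin. Gaussian and logistic regression qualify.

The posterior is $P_N=Z_N^{-1}e^{-V(F_N(H))}U_N$, and

$$\mathrm{KL}(Q\|P_N)=\mathrm{KL}(Q\|U_N)+\mathbb E_QV(F_N(H))+\log Z_N.\tag{2}$$

Both $\log Z_N$ and $\mathbb E_{U_N}V$ stay bounded. Hence every $Q$ whose evidence lower bound is at least the prior's has bounded prior KL.

For the width limit (Lee et al., 2018), put $K^0(h,g)=h^Tg$. Let $z^l_\infty$ be a centered Gaussian process with covariance $K^{l-1}$. Set $x^l_\infty=\varphi(z^l_\infty)$ and $K^l(h,g)=\mathbb E[x^l_\infty(h)x^l_\infty(g)]$. We write $K=K^D$, $\Gamma\sim\mathcal N(0,K_{HH})$ and $Z=\mathbb Ee^{-V(\Gamma)}$.

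**Mixtures.** Let $\Pi$ be any partition of the weights into blocks. Blocks may cross layers and may be chosen using the data. Define $L_{\min}(\Pi,\epsilon)$ as the least $L$ for which some

$$Q=\sum_{j=1}^L\pi_j\bigotimes_{B\in\Pi}Q_{jB}$$

satisfies $\mathrm{KL}(Q\|P_N)\le\epsilon$. The factors are arbitrary. More generally, a *label* for $Q$ is a random variable $J$ given which the blocks of $\theta\sim Q$ are independent. Its cost is $I(J;\theta)$, as in Wyner's (1975) common information. The component index of a mixture is a label of cost at most $\log L$.

**Two statistics of a partition.** A *segment* is a nonempty intersection of a block with one row of an interior matrix. It consists of weights that enter the same neuron and share a block. For $0<\delta<1$, let $b_\delta(\Pi)\in[1,N]$ be the least $b$ such that segments of size at most $b$ hold more than a fraction $\delta$ of the interior weights.

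Let $\tau(\Pi)$ be the fraction of the $dN^D$ input-to-output paths whose weights do not all lie in one block. The *forward-pass cost* is

$$C_\delta(\Pi)=\begin{cases}N^2/b_\delta(\Pi),&\tau(\Pi)>\delta,\\0,&\tau(\Pi)\le\delta.\end{cases}$$

## 3 THE COST OF AN ARBITRARY FACTORIZATION

**Theorem 1** (Component count for every partition)**.** *Under the assumptions of Section 2:*

*(a) For every $\epsilon>0$ there are $\delta\in(0,1)$ and $C<\infty$ such that, for all $N$ and $\Pi$,*
$$\log L_{\min}(\Pi,\epsilon)\le C\,C_\delta(\Pi).$$

*(b) For every $\delta\in(0,1)$ there are $\epsilon,c>0$ and $N_0$ such that, for all $N\ge N_0$ and $\Pi$,*
$$\log L_{\min}(\Pi,\epsilon)\ge c\,C_\delta(\Pi).$$
*The same lower bound holds for $I(J;\theta)$, for every label of every $Q$ with $\mathrm{KL}(Q\|P_N)\le\epsilon$.*

The constants do not depend on the partition. Quantiles appear because a small fraction of the weights can be left at the prior for a small KL error.

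Suppose $\tau$ is bounded away from zero and all segments have size $\Theta(b)$. Then $\log L_{\min}=\Theta(N^2/b)$ at every sufficiently small fixed tolerance. Table 1 lists examples.

Table 1: **Incoming weights determine the cost.** Every listed partition has $\tau=1$.

| Blocks | $b$ | $\log L_{\min}$ |
|---|---|---|
| Individual weights | $1$ | $\Theta(N^2)$ |
| Outgoing weights of each unit | $1$ | $\Theta(N^2)$ |
| Matrix tiles with $b$ columns and any number of rows | $b$ | $\Theta(N^2/b)$ |
| Incoming weights of each unit | $N$ | $\Theta(N)$ |
| Whole layers | $N$ | $\Theta(N)$ |
| One layer against all the others | $N$ | $\Theta(N)$ |

**No cost lies between zero and order $N$.** The forward-pass cost is either $0$ or at least $N$. Moreover, some block always holds a fraction $1-2\tau$ of every layer (Appendix B). This gap is an effect of depth. A shallow network can be split into two groups of neurons, and Lemma 6 applied to their two rounded sums gives a bounded $L$.

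The gap also constrains latent tree models that have the weights at their leaves. Some internal node of such a tree separates it into pieces, each holding at most half of the interior weights. That node is a label for a partition with $\tau\ge1/4$. At small tolerance it needs $e^{\Omega(N)}$ states, whichever tree is used.

**Why the forward pass suffices.** Each posted number depends on one block and on earlier messages. Conditioning the prior on the transcript therefore leaves the blocks independent. The transcript nearly determines the likelihood, so reweighting transcripts approximates the posterior (Appendix B).

**Why mixing cannot do better.** A preactivation adds up $N/b$ conditionally independent segments. This summation dilutes the label's information by a factor of order $b/N$ (Lemma 5). A label of cost $o(N^2/b)$ thus reveals only $o(N)$ nats about a layer's partial preactivations.

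With so little information, sums of products of these partial preactivations keep their full prior Gaussian fluctuation (Lemma 4). Because $\varphi$ is nonlinear, one such sum is correlated with the output, and the posterior does not keep its fluctuation. When $b$ is of order $N$, we instead multiply a neuron's incoming signal by its backpropagated outgoing signal (Appendix C).

## 4 PREDICTIVE CONSEQUENCES AND THE EXACT MEAN-FIELD GAP

The missing dependence is visible in the outputs. Put $\psi(h)=\mathbb E\varphi(z^D_\infty(h))$ and $\beta(h)=\mathbb E\varphi'(z^D_\infty(h))$, with $\beta(h)=0$ if $z^D_\infty(h)$ is degenerate. Removing the constant part of the last activation, and then its linear part, leaves the kernels

$$K^\perp(h,g)=K(h,g)-\psi(h)\psi(g),\qquad K^{\rm nl}(h,g)=K^\perp(h,g)-\beta(h)\beta(g)K^{D-1}(h,g).$$

Let $\mathcal C(\Sigma)$ be the class of laws $\mathcal N(0,\Sigma)*\nu$ with $\nu$ arbitrary. A law in this class has covariance at least $\Sigma$.

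**Theorem 2** (Fluctuations that mixing cannot remove)**.** *Let $Q_N$ have bounded prior KL. Suppose the segments of $W^D$ have size at most $b_N$, and $Q_N$ has a label with $I(J;\theta)=o(N^2/b_N)$. For every finite query set $A$, the laws of $F_N(A)$ are tight, and:*

*(a) If $b_N=o(N)$, every weak limit lies in $\mathcal C(K^{\rm nl}_{AA})$.*

*(b) If each block meets at most one row of $W^D$, every weak limit lies in $\mathcal C(K^\perp_{AA})$.*

The theorem assumes no optimality and places no restriction on the other layers. For ReLU, $K^\perp(h,h)=(1-1/\pi)K(h,h)$ and $K^{\rm nl}(h,h)=(1/2-1/\pi)K(h,h)$ at every depth. For odd activations, $K^\perp=K$. These floors apply even at an input observed with very little noise.

For the partition $\Pi_{\rm mf}$ into individual weights, part (b) gives the exact tolerance threshold. With $\Gamma^\perp\sim\mathcal N(0,K^\perp_{HH})$, define

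$$j(m)=\min_{v\in\operatorname{range}K^\perp_{HH}}\Big\{\tfrac12v^T(K^\perp_{HH})^\dagger v+\mathbb EV(m\psi_H+v+\Gamma^\perp)\Big\},\qquad\Delta=\log Z-\log\mathbb Ee^{-j(G)}.\tag{3}$$

**Theorem 3** (Exact mean-field threshold)**.** *We have $\Delta>0$, and*

$$\log L_{\min}(\Pi_{\rm mf},\epsilon)=\begin{cases}\Theta(N^2),&0<\epsilon<\Delta,\\o(N^2),&\epsilon>\Delta.\end{cases}$$

*In Gaussian regression with noise covariance $\Sigma_y$,*

$$\Delta=\tfrac12\big\{\operatorname{tr}(\Sigma_y^{-1}K^\perp_{HH})-\log\det(I+\Sigma_y^{-1}K^\perp_{HH})\big\}.\tag{4}$$

A subquadratic label can therefore shift the mean freely and contract the single direction $\psi_H$. Any further fixed gain in the evidence lower bound costs a constant number of nats per weight.

## 5 CONCLUSION

For every factorization of a deep network, representing the posterior costs as much as communicating a forward pass, up to constants and the choice of tolerance. Adding a second hidden layer raises the mean-field cost from order $N$ to order $N^2$. Grouping incoming weights is what lowers it, and it falls below order $N$ only when one block holds almost the whole network.

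These are bounds on representation and do not bound running time. In regression, a readout that depends directly on the hidden weights is asymptotically exact (Hron et al., 2022). We have not determined the leading constants, the subquadratic cost of recovering the mean alone, or the behavior when the dataset or depth grows with width.

## SUPPORTING MATERIAL

Table 2: Location of the proofs.

| Result | Appendix |
|---|---|
| Closure and dilution lemmas | A |
| Theorem 1(a) | B |
| Theorem 1(b) | C |
| Theorem 2 | D |
| Theorem 3 | E |

## A GAUSSIAN FLUCTUATIONS UNDER CONDITIONAL INDEPENDENCE

### A.1 Preliminaries

Labels take values in standard Borel spaces, and we adjoin independent randomness when needed. For a random vector $X$ and a random element $\Lambda$, write

$$\mathrm{KL}(X\mid\Lambda)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid\Lambda)\|\gamma).$$

We use two published facts, both valid in every dimension.

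- *Transport* (Talagrand, 1996). $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$.
- *De Bruijn's identity* (Bakry et al., 2014). Let $X\sim\mu$ have finite KL to $\gamma$, and put $X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,G$. Define its score $\mathsf s_t=\nabla\log\frac{d\,\mathrm{Law}(X_t)}{d\gamma}(X_t)$. Then $\mathrm{KL}(\mu\|\gamma)=\int_0^\infty\mathbb E|\mathsf s_t|^2dt$.

**Prior limits.** Fix a finite input set $A$. Under $U_N$, given the lower layers, the vectors $z^l_i(A)$ are iid centered Gaussians. For $l\ge2$ their covariance is the normalized Gram matrix of $x^{l-1}(A)$.

Induction and conditional Chebyshev show that these Gram matrices converge in probability to $K^{l-1}_{AA}$, and that all moments of $x^l_i(A)$ stay bounded. For continuous $t$ of polynomial growth, the same argument gives

$$\sup_{T\subset[N]}\mathbb E_U\Big|\frac1N\sum_{j\in T}t(x^l_j(A))-\frac{|T|}N\,\mathbb E\,t(x^l_\infty(A))\Big|\to0.\tag{5}$$

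In particular, $F_N(H)\Rightarrow\Gamma$ with all moments bounded, and $Z_N\to Z>0$. Also $K^l(h,h)>0$ for every observed $h$.

**Transfer from the prior.** If $\mathrm{KL}(Q\|U_N)\le\kappa$, data processing gives, for every event $E$,

$$Q(E)\log\frac1{U_N(E)}\le\kappa+\log2.\tag{6}$$

Thus tightness and convergence in probability pass from the prior to every sequence with bounded prior KL. Anonymous (2027) uses (6) in the same way.

**Distance from Gaussian convolutions.** Let $\mathsf d$ be the transport distance with cost $\min(1,|x-y|)$, which metrizes weak convergence. For a $\Lambda$-measurable matrix $\Sigma\succeq0$, put

$$\mathcal D(S;\Sigma\mid\Lambda)=\mathbb E\inf_\nu\mathsf d\big(\mathrm{Law}(S\mid\Lambda),\,\mathcal N(0,\Sigma)*\nu\big).$$

The infimum may be taken over a countable dense set, so it is measurable. Convexity of $\mathsf d$ and direct couplings give four rules.

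- (R1) Refining $\Lambda$ cannot decrease $\mathcal D$.
- (R2) Adding a function of $\Lambda$ to $S$ does not change $\mathcal D$.
- (R3) Replacing $(S,\Sigma)$ by $(S',\Sigma')$ changes $\mathcal D$ by at most $\mathbb E\min(1,|S-S'|)+\mathbb E\min(1,C\|\Sigma-\Sigma'\|^{1/2})$. Changing the conditional law of $S$ changes $\mathcal D$ by at most the expected total variation.
- (R4) Adding a conditionally independent $\mathcal N(0,\Sigma'')$ vector to $S$, and $\Sigma''$ to $\Sigma$, cannot increase $\mathcal D$.

The class $\mathcal C(\Sigma)$ is weakly closed, since tight convolutions have tight shifts. Hence if $\Sigma$ is constant and $\mathcal D(S;\Sigma\mid\Lambda)\to0$, every weak limit of $S$ lies in $\mathcal C(\Sigma)$.

### A.2 Closure for multi-affine sums

A map $f:(\mathbb R^q)^k\to\mathbb R^r$ is *multi-affine* if it is affine in each of its $k$ arguments. Let $\|f\|$ be its $L^2(\gamma)$ norm. Let $f^{\ge2}$ collect its monomials that involve at least two arguments.

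**Lemma 4** (Multi-affine closure)**.** *Fix $k,q,r$. For each $N$, let $X^1,\dots,X^k\in(\mathbb R^q)^N$ be independent given $\Lambda$. Let $f_1,\dots,f_N$ be multi-affine with $\Lambda$-measurable coefficients. Assume:*

*(i) $\mathrm{KL}(X^c\mid\Lambda)=o(N)$ for each $c$;*

*(ii) $N^{-1}\sum_i|X^c_i|^p$ is tight for each $c$ and each $p\ge1$;*

*(iii) $N^{-1}\sum_i\|f_i\|^2\mathbf 1\{\|f_i\|>R\}\to0$ in probability as $N\to\infty$ and then $R\to\infty$.*

*Then $\mathcal D(S;\Sigma_N\mid\Lambda)\to0$, where*

$$S=N^{-1/2}\sum_if_i(X^1_i,\dots,X^k_i),\qquad\Sigma_N=N^{-1}\sum_i\operatorname{Cov}_\gamma(f_i^{\ge2}).$$

No independence across $i$ is assumed. Condition (iii) holds whenever $N^{-1}\sum_i\|f_i\|^4$ is tight.

*Proof.* We induct on $k$. For $k=1$ we have $\Sigma_N=0$, so $\mathcal D=0$.

*Reduction to bounded coefficients.* Adjoin to $\Lambda$ all $X_i^c$ with $\|f_i\|>R$. Replace those coordinates by fresh Gaussians and those $f_i$ by zero. Conditional independence and (ii) persist, and (i) persists by the chain rule. The sum changes by a function of the new $\Lambda$, and $\Sigma_N$ changes by at most the quantity in (iii). By (R1)–(R3), we may assume $\|f_i\|\le R$ for all $i$.

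Write $f_i=g_i(x^{<k})+p_i(x^{<k})x^k$, where $p_i$ takes values in $\mathbb R^{r\times q}$, and put $\bar p_i=\mathbb E_\gamma p_i$. Define the $r\times qN$ matrices

$$\bar Y=N^{-1/2}[\bar p_i]_{i\le N},\qquad Y=N^{-1/2}[p_i(X_i^{<k})-\bar p_i]_{i\le N}.$$

Orthogonality of monomials gives $\Sigma_N=\Sigma'+\Sigma''$, where

$$\Sigma'=\frac1N\sum_i\operatorname{Cov}_\gamma(g_i^{\ge2}),\qquad\Sigma''=\frac1N\sum_i\mathbb E_\gamma(p_i-\bar p_i)(p_i-\bar p_i)^T.$$

*Step 1: extracting a Gaussian term.* This step adapts the chain-rule argument of Chakrabarti & Regev (2012). Choose integers $m$ with $1+\mathrm{KL}(X^k\mid\Lambda)\ll m\ll N$. Given $\Lambda$, draw independent copies $Y_1,\dots,Y_m$ of $Y$, independently of all $X^c$. Let $\mathcal E_j$ be the span of the rows of $\bar Y,Y_1,\dots,Y_j$, and write $\mathrm P$ for orthogonal projection.

Consider the projection of $X^k$ on $\mathcal E_j\ominus\mathcal E_{j-1}$, conditional on $(\Lambda,Y_1,\dots,Y_j,\mathrm P_{\mathcal E_{j-1}}X^k)$. Let $d_j$ be its expected KL to the standard Gaussian on that subspace. The chain rule gives $\sum_{j=1}^md_j\le\mathrm{KL}(X^k\mid\Lambda)$. Hence some deterministic $j=j_N$ has $d_j\to0$.

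We may take $Y_j$ to be $Y$ itself, because this does not change the joint law of $(\Lambda,X^k,Y_1,\dots,Y_j)$. By conditional independence, we may also condition on all of $X^{<k}$ without changing $d_j$. Put

$$\mathcal E=\mathcal E_{j-1},\qquad v=\mathrm P_{\mathcal E}X^k,\qquad\Lambda'=(\Lambda,Y_1,\dots,Y_{j-1},v).$$

The rows of $\bar Y$ lie in $\mathcal E$, so

$$S=S'+Y\mathrm P_{\mathcal E^\perp}X^k,\qquad S'=N^{-1/2}\sum_i(g_i+p_iv_i)(X_i^{<k}).\tag{7}$$

The rows of $Y\mathrm P_{\mathcal E^\perp}$ lie in $\mathcal E_j\ominus\mathcal E$. By Pinsker, the law of $Y\mathrm P_{\mathcal E^\perp}X^k$ given $(\Lambda',X^{<k})$ is within expected total variation $o(1)$ of $\mathcal N(0,Y\mathrm P_{\mathcal E^\perp}Y^T)$.

*Step 2: its covariance.* Given $\Lambda$, use transport to couple $X^{<k}$ with a standard Gaussian array $G$, independently of $\mathcal E$, so that $\mathbb E|X^{<k}-G|^2=o(N)$. Let $Y_G$ be $Y$ evaluated at $G$. The $p_i$ have bounded coefficients and degree below $k$. Therefore

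$$\|Y-Y_G\|_F^2\le\frac CN\sum_i|X_i^{<k}-G_i|\,(1+|X_i^{<k}|+|G_i|)^{2k}.$$

This tends to zero in probability by Cauchy–Schwarz and (ii).

Conditional Chebyshev gives $Y_GY_G^T-\Sigma''\to0$ in probability. Given $(\Lambda,\mathcal E)$, each row of $Y_G$ is centered, with block-diagonal covariance of norm at most $R^2/N$. Hence

$$\mathbb E\|Y_G\mathrm P_{\mathcal E}\|_F^2\le r^2R^2m/N\to0.$$

It follows that $Y\mathrm P_{\mathcal E^\perp}Y^T-\Sigma''\to0$ in probability. Since $S'$ is a function of $(\Lambda',X^{<k})$, equation (7) and rules (R1), (R3) and (R4) give

$$\mathcal D(S;\Sigma_N\mid\Lambda)\le\mathcal D(S';\Sigma'\mid\Lambda')+o(1).$$

*Step 3: the remainder.* Transport also gives

$$(\mathbb E|v|^2)^{1/2}\le\sqrt{rm}+\sqrt{2\,\mathrm{KL}(X^k\mid\Lambda)}=o(\sqrt N).$$

The maps $f_i'=g_i+p_iv_i$ are multi-affine in $k-1$ arguments and are $\Lambda'$-measurable. They satisfy $\|f_i'-g_i\|\le R|v_i|$. Thus they obey (iii), and $N^{-1}\sum_i\operatorname{Cov}_\gamma((f_i')^{\ge2})-\Sigma'\to0$ in probability. The law of $X^{<k}$ given $\Lambda'$ equals its law given $\Lambda$. The induction hypothesis and (R3) yield $\mathcal D(S';\Sigma'\mid\Lambda')\to0$. □

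### A.3 Summation dilutes the label

Let $\theta\sim Q_N$ have label $J$. Put $\kappa=\mathrm{KL}(Q_N\|U_N)$ and $\iota=I(J;\theta)$, and assume $\kappa$ is bounded. Fix a deterministic set $\mathcal M$ of weights and let $\Lambda=(J,\theta_{\mathcal M^c})$.

Conditioning on coordinates preserves a product structure. Hence the vectors $\theta_{B\cap\mathcal M}$ are independent given $\Lambda$. The chain rule gives

$$\sum_B\mathrm{KL}(\theta_{B\cap\mathcal M}\mid\Lambda)=\mathrm{KL}(\theta_{\mathcal M}\mid\Lambda)\le\mathrm{KL}(\theta\mid J)=\kappa+\iota.\tag{8}$$

Call $X\in(\mathbb R^q)^N$ a *$\rho$-diluted array* if $(X_i)_{i\in\mathcal I}=O\theta_{\mathcal M}$ and its other coordinates are fresh standard Gaussians, where:

- the set $\mathcal I\subset[N]$ and the matrix $O$ are functions of $\theta_{\mathcal M^c}$;
- the rows of $O$ are orthonormal;
- the columns of $O$ belonging to any block $B$ form a submatrix with $\|O_B\|_{\rm op}^2\le\rho$.

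Arrays that use disjoint sets of blocks are independent given $\Lambda$.

**Lemma 5** (Dilution)**.** *If $\rho(1+\iota)=o(N)$, a $\rho$-diluted array satisfies conditions (i) and (ii) of Lemma 4.*

*Proof.* Under the prior, $X$ is standard Gaussian in dimension $n=qN$. This gives (ii) by (6).

For (i), fix $\Lambda$ and let $\xi_B$ be $\theta_{B\cap\mathcal M}$ minus its conditional mean. Centering cannot increase KL to $\gamma$. Run the flow in de Bruijn's identity on each $\xi_B$. The resulting scores $\mathsf s_{B,t}$ are independent and centered.

Since $OO^T=I$, the vector $O\xi_t$ is the flow of $O\xi$. Integrating the density over $\ker O$ shows that its score is $\mathbb E[\sum_BO_B\mathsf s_{B,t}\mid O\xi_t]$. The second moment of this score is at most

$$\sum_B\mathbb E|O_B\mathsf s_{B,t}|^2\le\rho\sum_B\mathbb E|\mathsf s_{B,t}|^2.$$

Integrate in $t$, average over $\Lambda$ and apply (8). With $\mu=\mathbb E[X\mid\Lambda]$, we get

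$$\mathrm{KL}(X-\mu\mid\Lambda)\le e_N:=\rho(\kappa+\iota)=o(N).$$

It remains to bound the mean. Transport gives $\mathbb E|X-\mu|^2\ge n-2\sqrt{2ne_N}$. Under the prior, $\log\mathbb Ee^{t(|X|^2-n)}\le2nt^2$ for $0<t\le1/4$. Entropy duality at $t=1/(4\sqrt n)$ gives $\mathbb E_Q|X|^2\le n+(4\kappa+1)\sqrt n$. Subtracting the two bounds gives $\mathbb E|\mu|^2=o(N)$. Finally,

$$\mathrm{KL}(X\mid\Lambda)=\mathrm{KL}(X-\mu\mid\Lambda)+\tfrac12\mathbb E|\mu|^2=o(N).\qquad\square$$

### A.4 Partial preactivations

Fix an interior layer $l$ and a finite input set $A$. Let $\zeta:\mathbb R^A\to\mathbb R^q$ be bounded and continuous, with $\mathbb E\zeta\zeta^T=I_q$ at $x^{l-1}_\infty(A)$. Put $\zeta_j=\zeta(x_j^{l-1}(A))$.

Suppose we have a deterministic set $\mathcal I_0\subset[N]$. For each $i\in\mathcal I_0$, suppose we have disjoint deterministic sets $T_i^1,\dots,T_i^k\subset[N]$, with $|T_i^c|/N\to\alpha>0$ uniformly. Define

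$$\Xi_i^c=\frac1N\sum_{j\in T_i^c}\zeta_j\zeta_j^T,\qquad X_i^c=(N\Xi_i^c)^{-1/2}\sum_{j\in T_i^c}W^l_{ij}\zeta_j\quad(i\in\mathcal I),\tag{9}$$

where $\mathcal I=\{i\in\mathcal I_0:\max_c\|\Xi_i^c-\alpha I_q\|\le\varepsilon_N\}$. By (5), we can choose $\varepsilon_N\to0$, at most $\alpha/2$, with $\mathbb E_U|\mathcal I_0\setminus\mathcal I|=o(N)$. Fill the coordinates outside $\mathcal I$ with fresh Gaussians.

Let $\mathcal M$ contain layer $l$ and no weight of a lower layer. Then each $X^c$ is a $1$-diluted array. If the weights used in (9) lie in segments of size at most $b$, each $X^c$ is $Cb/N$-diluted. Indeed, $O_BO_B^T$ is block diagonal over $i$, and each diagonal block has norm at most $2b\|\zeta\|_\infty^2/(\alpha N)$.

## B A MIXTURE FROM THE FORWARD PASS

The following lemma states the cell construction of Anonymous (2027, Appendix C) for a general σ-field.

**Lemma 6** (Reweighting a summary)**.** *For every $\epsilon>0$ there is $\eta_0>0$, independent of $N$, with the following property. Let $\mathcal G$ be a σ-field on weight space, and suppose some $\mathcal G$-measurable $\hat F$ has $\mathbb E_U|F_N(H)-\hat F|^2\le\eta_0$. Put $\bar V=\mathbb E_U[V(F_N(H))\mid\mathcal G]$. Then $Q=\bar Z^{-1}e^{-\bar V}U_N$, where $\bar Z=\mathbb E_Ue^{-\bar V}$, satisfies $\mathrm{KL}(Q\|P_N)\le\epsilon$.*

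*Proof.* Since $\mathbb E_Q(V-\bar V)=0$,

$$\mathrm{KL}(Q\|P_N)=\log(Z_N/\bar Z)\le\mathbb E_U|V-\bar V|/\bar Z.$$

Jensen gives $\bar Z\ge e^{-\mathbb E_UV}$, which is bounded away from zero. For every bounded Lipschitz $V_0$,

$$\mathbb E_U|V-\bar V|\le2\,\mathbb E_U|V(F_N)-V_0(\hat F)|\le2\,\mathbb E_U|(V-V_0)(F_N)|+2\operatorname{Lip}(V_0)\sqrt{\eta_0}.$$

By quadratic growth and bounded fourth moments, a suitable $V_0$ makes the first term uniformly small. Then choose $\eta_0$. □

*Proof of Theorem 1(a).* Fix $\delta$. Let $\mathrm{rd}$ round toward zero onto a finite symmetric grid, chosen so that $\mathbb E(G-\mathrm{rd}\,G)^2\le\delta$.

**Partitions with $\tau>\delta$.** Keep the interior segments of size at least $b_\delta$. There are at most $(D-1)N^2/b_\delta$ of them, and at most $\delta(D-1)N^2$ weights are omitted. Treat each first-layer or readout weight as a kept segment of size one.

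For each observed input, start from $\hat x^0=h$ and proceed upward. A kept segment in row $i$ of layer $l$, with column set $T$, posts $\mathrm{rd}\,\xi_{iT}$. Here

$$\xi_{iT}=\frac{\sum_{j\in T}W^l_{ij}\hat x^{l-1}_j}{|\hat x_T^{l-1}|},\qquad\hat z_i^l=s_l\sum_T|\hat x_T^{l-1}|\,\mathrm{rd}\,\xi_{iT},\qquad\hat x^l=\varphi(\hat z^l).$$

The scales are $s_1=1$ and $s_l=N^{-1/2}$ for $l\ge2$. We set $\xi_{iT}=0$ when its denominator vanishes.

Under the prior, given the lower layers, the nondegenerate $\xi_{iT}$ are independent standard Gaussians. Their rounded values and rounding errors are centered. Thus $\mathbb E(\hat z_i^l)^2\le s_l^2\mathbb E|\hat x^{l-1}|^2$, and induction gives $\mathbb E(\hat x_i^l)^2\le C$. Now decompose

$$s_l^{-1}(z_i^l-\hat z_i^l)=\sum_jW^l_{ij}(x_j^{l-1}-\hat x_j^{l-1})+\sum_{j\ \rm omitted}W^l_{ij}\hat x_j^{l-1}+\sum_T|\hat x_T^{l-1}|(\xi_{iT}-\mathrm{rd}\,\xi_{iT}).\tag{10}$$

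Let $e_l$ be the average of $\mathbb E(z_i^l-\hat z_i^l)^2$ over $i$, with $e_0=0$. Equation (10) gives $e_l\le C(e_{l-1}+\delta)$. Hence $\hat F=\hat z^{D+1}$ has mean squared error at most $C\delta$, uniformly in $N$ and $\Pi$.

Choose $\delta$ so small that Lemma 6 applies, and let $\mathcal G$ be generated by the transcript. Once a transcript is fixed, all $\hat x^l$ are fixed, and each message constrains a single block. The weights producing that transcript therefore form a product set over blocks. This is the rectangle property of protocols (Kushilevitz & Nisan, 1997).

So $Q$ is a mixture with at most one block product per transcript. There are at most $s(d+D)N^2/b_\delta$ messages, each from a fixed finite alphabet. This proves $\log L\le CN^2/b_\delta$.

**Partitions with $\tau\le\delta$.** Let $w_1,\dots,w_{D+1}$ index the weights on a uniformly random path. Because $D\ge2$, the indices $w_1$ and $w_{D+1}$ are independent. Therefore

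$$1-\tau\le\sum_B\Pr(w_1\in B)\Pr(w_{D+1}\in B)\le\max_B\Pr(w_1\in B).$$

The maximizing block $B_0$ has $\Pr(w_l\in B_0)\ge1-2\tau$ for every $l$.

Let $\hat F$ be the network with all weights outside $B_0$ set to zero. Equation (10), without its rounding term, again gives mean squared error at most $C\delta$. Lemma 6 with $\mathcal G=\sigma(\theta_{B_0})$ produces a single product, so $L=1$. □

## C THE LOWER BOUND FOR AN ARBITRARY PARTITION

### C.1 Statistics whose fluctuation the posterior changes

Define backward vectors by $u^D=a$ and $u^l=N^{-1/2}(W^{l+1})^Tu^{l+1}$. The vector $u^l$ depends only on layers above $l$. Under the prior, given $u^{l+1}$, its entries are iid $\mathcal N(0,|u^{l+1}|^2/N)$. By induction they have bounded moments, and

$$\sup_{T\subset[N]}\mathbb E_U\Big|\frac1N\sum_{i\in T}(u_i^l)^2-\frac{|T|}N\Big|\to0.\tag{11}$$

Let $t\in\mathbb R^N$ be a function of $W^1,\dots,W^l$. Call it *visible at layer $l$ with variance $\sigma^2$* if, in prior probability,

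$$|t|^2/N\to\sigma^2,\qquad\big(t^Tx^l(h)/N\big)_{h\in H}\to\mathbf c,$$

for a constant nonzero vector $\mathbf c\in\mathbb R^s$.

**Lemma 7** (Visible statistics)**.** *Let $t$ be visible at layer $l$ with variance $\sigma^2$.*

*(a) Suppose $l<D$ and $0<\alpha\le1$. Let $\Omega$ be a deterministic 0–1 matrix with $\lfloor\alpha N\rfloor$ ones in each column. Then $t'=N^{-1/2}(\Omega\circ W^{l+1})t$ is visible at layer $l+1$ with variance $\alpha\sigma^2$. Here $\circ$ is the entrywise product.*

*(b) Under $P_N$, the statistic $S=N^{-1/2}(u^l)^Tt$ converges weakly to a law outside $\mathcal C(\sigma^2)$.*

*Proof.* (a) Condition on the first $l$ layers. The pairs $(t'_n,z_n^{l+1}(h))$ are centered Gaussian and independent over $n$. The variances of $t'_n$ average to $\alpha\sigma^2+o_P(1)$. The covariances average to $\alpha\mathbf c_h+o_P(1)$. The variance of $z_n^{l+1}(h)$ does not depend on $n$ and tends to $K^l(h,h)>0$. Stein's identity and conditional Chebyshev give

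$$|t'|^2/N\to\alpha\sigma^2,\qquad t'^Tx^{l+1}(h)/N\to\alpha\,\mathbf c_h\,\mathbb E\varphi'(z_\infty^{l+1}(h)).$$

The last factor is nonzero by assumption.

(b) Repeated use of (a) with $\alpha=1$ reduces the claim to $l=D$. Given the hidden weights, $(S,F_N(H))$ is then Gaussian under the prior. It converges to a centered Gaussian $(S_\infty,\Gamma)$ with $\operatorname{Var}S_\infty=\sigma^2$ and $\operatorname{Cov}(S_\infty,\Gamma)=\mathbf c$.

Since $e^{-V}$ is bounded and continuous, the posterior law of $S$ converges to the corresponding reweighted law $\mu$. A Gaussian change of measure gives

$$\int e^{yw-y^2\sigma^2/2}\mu(dw)=Z^{-1}\mathbb Ee^{-V(\Gamma+y\mathbf c)},\qquad y\in\mathbb R.\tag{12}$$

Suppose $\mu=\mathcal N(0,\sigma^2)*\nu$. The left side of (12) is then $\int e^{ym}\nu(dm)$, and the right side is bounded in $y$. This forces $\nu=\delta_0$, so both sides equal one for all $y$.

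However, the nonconstant convex function $y\mapsto V(y\mathbf c)$ tends to infinity in at least one direction. Convexity also gives $V(f+y\mathbf c)\ge2V(y\mathbf c/2)-V(-f)$. The right side of (12) therefore tends to zero in that direction, a contradiction. □

Let $\mathrm{He}_k$ be the $k$th probabilists' Hermite polynomial. For an interior layer $l$, put

$$\hat\varphi_{l,k}=\mathbb E\big[\varphi\big(K^{l-1}(h_1,h_1)^{1/2}G\big)\mathrm{He}_k(G)\big].$$

Our assumptions give $\hat\varphi_{l,1}\ne0$. Since $\varphi$ is not affine, $\hat\varphi_{l,k}\ne0$ for some $k\ge2$.

**Lemma 8** (Products of partial preactivations)**.** *In (9), take $A=H$ and $q=1$, with $\zeta(x)$ the normalized positive multiple of $\tanh x(h_1)$. Take $|\mathcal I_0|=|T_i^c|=\lfloor\alpha N\rfloor$. If $\hat\varphi_{l,k}\ne0$, then $t_i=\mathbf 1\{i\in\mathcal I\}\prod_{c\le k}X_i^c$ is visible at layer $l$ with variance $\alpha$.*

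*Proof.* Condition on the lower layers. The vectors $(X_i^1,\dots,X_i^k,z_i^l(H))$, $i\in\mathcal I$, are centered Gaussian and independent over $i$. Their first $k$ entries are independent standard Gaussians. Hence $|t|^2/N\to\alpha$. For $z=z_i^l(h)$, Gaussian integration by parts gives

$$\mathbb E[t_i\varphi(z)]=\prod_{c\le k}\operatorname{Corr}(X_i^c,z)\cdot\mathbb E\big[\varphi(z)\mathrm{He}_k(z/\operatorname{sd}z)\big].$$

By (5), the correlations converge in probability, in mean absolute value over $i$, to

$$\sqrt\alpha\;\mathbb E\big[\zeta(x_\infty^{l-1}(H))\,x_\infty^{l-1}(h)\big]\big/K^{l-1}(h,h)^{1/2}.$$

This is positive for $h=h_1$. The last expectation in the previous display converges for each $h$, and its limit at $h_1$ is $\hat\varphi_{l,k}$. Conditional Chebyshev completes the proof. □

### C.2 Proof of Theorem 1(b)

Suppose the claim fails for some $\delta$. Along a sequence of widths there are then partitions, distributions and labels with

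$$\tau>\delta,\qquad\mathrm{KL}(Q_N\|P_N)\to0,\qquad\iota=o(N^2/b),\qquad b=b_\delta(\Pi).$$

By (2), $\kappa$ is bounded. By Pinsker, every statistic has the same weak limits under $Q_N$ and $P_N$. It suffices to find a statistic covered by Lemma 7(b) whose limits under $Q_N$ lie in $\mathcal C(\sigma^2)$.

We pass to subsequences so that all choices of layers and input coordinates below are constant. We may also assume that either $b=o(N)$ or $b/N$ is bounded away from zero.

**Case 1: $b=o(N)$.** Some interior layer $l$ has at least $\delta N^2$ weights in segments of size at most $b$. Call these weights *scattered*. At least $\delta N/2$ rows each contain at least $\delta N/2$ scattered weights. Choose $k\ge2$ with $\hat\varphi_{l,k}\ne0$, and put $\alpha=\delta/(4k)$.

Give each block an independent uniform color in $[k]$. In each of those rows, the number of scattered weights of a given color has mean at least $2\alpha N$ and variance at most $bN=o(N^2)$. By Chebyshev, for large $N$ some coloring has $\lfloor\alpha N\rfloor$ rows with at least $\alpha N$ scattered weights of every color.

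Fix this coloring and let $\mathcal I_0$ be these rows. Let $T_i^c$ index $\lfloor\alpha N\rfloor$ scattered weights of color $c$ in row $i$. Form $X^c$ and $t$ as in Lemma 8, and set

$$S=N^{-1/2}(u^l)^Tt=N^{-1/2}\sum_{i\in\mathcal I}u_i^lX_i^1\cdots X_i^k.$$

Let $\mathcal M$ be layer $l$. The arrays use disjoint sets of blocks, so they are independent given $\Lambda$. They are $Cb/N$-diluted, and $(b/N)(1+\iota)=o(N)$. Lemma 5 gives conditions (i) and (ii).

The coefficients $\mathbf 1\{i\in\mathcal I\}u_i^l$ are $\Lambda$-measurable. By (6) and (11), their empirical fourth moment is tight and their empirical second moment tends to $\alpha$. Since $k\ge2$, Lemma 4 places every limit of $S$ under $Q_N$ in $\mathcal C(\alpha)$. This contradicts Lemmas 7(b) and 8.

**Case 2: $b/N$ is bounded away from zero.** Now $\iota=o(N)$. Since $\tau>\delta$, there is $l\in\{1,\dots,D\}$ such that the path weights $w_l$ and $w_{l+1}$ lie in different blocks with probability at least $\delta/D$. Average over random two-colorings of the blocks. For some coloring, $w_l$ has color 1 and $w_{l+1}$ has color 2 with probability at least $\delta/(4D)$.

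For neuron $i$ in layer $l$, let $\lambda_i$ be the fraction of its incoming weights with color 1. Let $\lambda_i'$ be the fraction of its outgoing weights with color 2. Then $N^{-1}\sum_i\lambda_i\lambda_i'\ge\delta/(4D)$. Hence at least $\delta N/(8D)$ neurons have $\lambda_i,\lambda_i'\ge\delta/(8D)$. Put $\alpha=\delta/(8Dd)$, and let $\mathcal I_0$ consist of $\lfloor\alpha N\rfloor$ of these neurons.

*Incoming signals.* If $l\ge2$, let $T_i^1$ index $\lfloor\alpha N\rfloor$ incoming weights of color 1. Form $X^1$ and $\mathcal I$ as in Lemma 8 with $k=1$.

If $l=1$, the pigeonhole principle lets us choose $\mathcal I_0$ and an input coordinate $n$ so that $W^1_{in}$ has color 1 for all $i\in\mathcal I_0$. Put $\mathcal I=\mathcal I_0$ and $X_i^1=W^1_{in}$. Then $\mathbb E_U[X_i^1x_i^1(h)]=(h)_n\,\mathbb E\varphi'(|h|G)$, which is nonzero for some observed $h$.

In both situations, $t_i=\mathbf 1\{i\in\mathcal I\}X_i^1$ is visible at layer $l$ with variance $\alpha$.

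*Outgoing signals.* If $l=D$, put $X_i^2=a_i$ and $\omega_i=1$ for $i\in\mathcal I$. These readout weights have color 2.

If $l<D$, let $T_i'$ index $\lfloor\alpha N\rfloor$ outgoing weights of color 2 for each $i\in\mathcal I_0$. For $i\in\mathcal I$, put

$$\omega_i=\Big(\frac1N\sum_{n\in T_i'}(u_n^{l+1})^2\Big)^{1/2},\qquad X_i^2=\frac1{\omega_i\sqrt N}\sum_{n\in T_i'}u_n^{l+1}W_{ni}^{l+1}.$$

Here $\omega_i>0$ almost surely. Fill both arrays outside $\mathcal I$ with fresh Gaussians, and set

$$S=N^{-1/2}\sum_{i\in\mathcal I}\omega_iX_i^1X_i^2.$$

For $l=D$, this equals $N^{-1/2}a^Tt$; put $\sigma^2=\alpha$. For $l<D$, it equals $N^{-1/2}(u^{l+1})^Tt'$ with $t'$ as in Lemma 7(a); put $\sigma^2=\alpha^2$. The mask has column supports $T_i'$ for $i\in\mathcal I_0$, and its other columns can be filled arbitrarily. By Lemma 7(b), the posterior limit of $S$ lies outside $\mathcal C(\sigma^2)$.

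Let $\mathcal M$ consist of layers $l$ and $l+1$. The two arrays are $1$-diluted and use blocks of different colors. Lemma 5 applies because $\iota=o(N)$. The coefficients $\mathbf 1\{i\in\mathcal I\}\omega_i$ are $\Lambda$-measurable. By (6) and (11), their empirical fourth moment is tight and their empirical second moment tends to $\sigma^2$. Lemma 4 places every limit of $S$ under $Q_N$ in $\mathcal C(\sigma^2)$, again a contradiction. □

## D OUTPUT LIMITS

*Proof of Theorem 2.* Tightness follows from (6). Let $\mathcal M$ be layer $D$, so that $a$ is $\Lambda$-measurable. Put

$$\bar a=N^{-1/2}\sum_ia_i,\qquad F_N^\perp=F_N-\psi\,\bar a.$$

We may assume $K^{D-1}_{AA}\ne0$, since otherwise both kernels vanish on $A$.

**Approximating the last preactivations.** Fix $\eta>0$, and write $x=x_\infty^{D-1}(A)$. Choose a clipping map $\chi$ with $\mathbb E|x-\chi(x)|^2\le\eta$. Factor $\mathbb E\chi(x)\chi(x)^T=\Phi\Phi^T$ with $\Phi$ of full column rank $q$, and put $\zeta=\Phi^\dagger\chi$. Then $\mathbb E\zeta\zeta^T=I_q$ and $\mathbb E|x-\Phi\zeta(x)|^2\le\eta$.

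Fix $k$, taking $k=1$ in part (b). Color the blocks with $k$ colors, and let $T_i^c$ index all weights of color $c$ in row $i$ of $W^D$. In part (a), a random coloring gives $|T_i^c|$ mean $N/k$ and variance at most $b_NN=o(N^2)$. Thus, in both parts, some coloring has $N-o(N)$ rows on which $|T_i^c|/N\to1/k$ uniformly. Let $\mathcal I_0$ be these rows.

Form the arrays (9) with $\alpha=1/k$. They are independent given $\Lambda$, and Lemma 5 gives conditions (i) and (ii). Put $\bar X_i=k^{-1/2}\sum_cX_i^c$. For $i\in\mathcal I$,

$$z_i^D(A)-\Phi\bar X_i=N^{-1/2}\sum_jW^D_{ij}\big(x_j^{D-1}(A)-\Phi\zeta_j\big)+\Phi\sum_c\big((\Xi_i^c)^{1/2}-k^{-1/2}I_q\big)X_i^c.$$

Under the prior, the first term has mean square at most $\eta+o(1)$ and the second has mean square $o(1)$. Rows outside $\mathcal I$ contribute $o(1)$ on average, by Cauchy–Schwarz and bounded fourth moments. Since $a$ is independent of the other weights under the prior,

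$$\limsup_N\mathbb E_U\Big|F_N(A)-N^{-1/2}\sum_ia_i\varphi(\Phi\bar X_i)\Big|^2\le C\eta,\tag{13}$$

where $C$ depends only on $\operatorname{Lip}(\varphi)$.

**Part (a).** Let $f$ be the $L^2(\gamma)$ projection of $(y^1,\dots,y^k)\mapsto\varphi(\Phi k^{-1/2}\sum_cy^c)$ onto multi-affine maps. In the Hermite component of degree $n$, this projection keeps the terms whose $n$ colors are distinct. They carry a fraction $k(k-1)\cdots(k-n+1)/k^n$ of that component's squared norm.

As $k\to\infty$, the projection error therefore vanishes. Moreover, $\operatorname{Cov}_\gamma(f^{\ge2})$ tends to the covariance of the part of $\varphi(\Phi G)$ with Hermite degree at least two. That covariance is continuous in $\Phi\Phi^T$, so it tends to $K^{\rm nl}_{AA}$ as $\eta\to0$.

For fixed $\eta$ and $k$, put $S=N^{-1/2}\sum_ia_if(X_i^1,\dots,X_i^k)$. Lemma 4 with $f_i=a_if$, together with $|a|^2/N\to1$, gives $\mathcal D(S;\operatorname{Cov}_\gamma f^{\ge2}\mid\Lambda)\to0$.

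By (13), taking $\eta$ small and then $k$ large makes $\limsup_N\mathbb E_U|F_N(A)-S|^2$ arbitrarily small. By (6), the same is true of $\limsup_N\mathbb E_Q\min(1,|F_N(A)-S|)$. Rule (R3) now gives $\mathcal D(F_N(A);K^{\rm nl}_{AA}\mid\Lambda)\to0$.

**Part (b).** Choose a bounded $g$ close to $\varphi(\Phi\,\cdot)-\psi_A$ in $L^2(\gamma)$, and put $S=N^{-1/2}\sum_ia_ig(X_i^1)$. Different rows use different blocks, so the terms are independent given $\Lambda$. They are bounded by $\|g\|_\infty\max_i|a_i|/\sqrt N$, which tends to zero in probability.

Let $d_i$ be the conditional KL of $X_i^1$ to $\gamma$. Condition (i) gives $\mathbb E\sum_id_i=o(N)$. Pinsker and Cauchy–Schwarz give

$$\Big\|\operatorname{Cov}(S\mid\Lambda)-\frac{|a|^2}N\operatorname{Cov}_\gamma g\Big\|\le C\Big(\frac1N\sum_ia_i^4\Big)^{1/2}\Big(\frac1N\sum_id_i\Big)^{1/2}\to0$$

in probability. The Lindeberg theorem, applied conditionally, yields $\mathcal D(S;\operatorname{Cov}_\gamma g\mid\Lambda)\to0$. Removing the approximations as in part (a) gives $\mathcal D(F_N^\perp(A);K^\perp_{AA}\mid\Lambda)\to0$.

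Since $\bar a$ is $\Lambda$-measurable,

$$\text{every weak limit of }(\bar a,F_N^\perp(A))\text{ lies in }\mathcal C\big(\operatorname{diag}(0,K^\perp_{AA})\big).\tag{14}$$

Part (b) follows from $F_N=\psi\bar a+F_N^\perp$. □

## E THE EXACT MEAN-FIELD GAP

We omit the subscript $H$. Under the prior, $(\bar a,F_N^\perp)$ converges weakly to $\mu_0=\mathcal N(0,1)\otimes\mathcal N(0,K^\perp)$. On this limit space, $V$ denotes $(m,w)\mapsto V(m\psi+w)$.

### E.1 Tolerances below the gap

Suppose that along a sequence of widths $\log L=o(N^2)$ and $\mathrm{KL}(Q_N\|P_N)\le\epsilon$. The prior KL is bounded. Along a subsequence, $(\bar a,F_N^\perp)$ therefore has a weak limit $\mu$. By (2), data processing and lower semicontinuity,

$$\epsilon\ge\mathrm{KL}(\mu\|\mu_0)+\mathbb E_\mu V+\log Z.$$

Condition on the first coordinate $m$. By (14), the second coordinate is $\Gamma^\perp$ plus an independent shift. Finite KL gives it a mean $v(m)\in\operatorname{range}K^\perp$.

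Its conditional KL is at least $\frac12v(m)^T(K^\perp)^\dagger v(m)$. By Jensen, its conditional energy is at least $\mathbb EV(m\psi+v(m)+\Gamma^\perp)$. Let $\mu_1$ be the law of $m$. The chain rule and the Gibbs variational principle give

$$\epsilon\ge\mathrm{KL}(\mu_1\|\gamma)+\mathbb E_{\mu_1}j+\log Z\ge\Delta.$$

Thus $\epsilon<\Delta$ requires $\log L=\Omega(N^2)$. Theorem 1(a) supplies the matching upper bound.

### E.2 Tolerances above the gap

Fix $0<\eta\le1/2$. We construct mixtures with $\log L\le C\eta N^2$ for large $N$, whose limiting KL exceeds $\Delta$ by an arbitrarily small amount. The constant $C$ depends only on $D$ and $d$. Since $\eta$ is arbitrary, this proves the $o(N^2)$ claim.

**A target density.** Put

$$j(m,\lambda)=\tfrac12\lambda^TK^\perp\lambda+\mathbb EV(m\psi+K^\perp\lambda+\Gamma^\perp).$$

This function and $j(m)=\min_\lambda j(m,\lambda)$ are finite and convex, hence continuous. Take step functions $\lambda(m)$ and $p(m)\ge0$ supported on a bounded interval, with $\mathbb Ep(G)=1$. Define

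$$r(m,w)=p(m)\exp\{\lambda(m)^Tw-\tfrac12\lambda(m)^TK^\perp\lambda(m)\}.$$

Then $r\in L^2(\mu_0)$ is a density, and

$$\mathbb E_{\mu_0}[r\log r+rV]=\mathbb E\big[p(G)\{\log p(G)+j(G,\lambda(G))\}\big].$$

Let $\lambda(m)$ nearly minimize, and let $p$ approximate a multiple of $e^{-j}$ on a long interval. The right side then approaches $-\log\mathbb Ee^{-j(G)}=\Delta-\log Z$.

The map $g\mapsto\mathbb E[g\log g+gV]$ is uniformly continuous on bounded sets of nonnegative $L^2$ functions. Its modulus depends only on the bound and on $\mathbb EV^2$. This follows from $|x\log x-y\log y|\le C|x-y|^{1/2}+|x-y|(x+y)$.

By (2), weak convergence and uniform integrability, it now suffices to find two objects. The first is a bounded, almost everywhere continuous $r'\ge0$. The second is a sequence $g_N\ge0$ such that $g_NU_N$ is a nonnegative combination of at most $e^{C\eta N^2}$ scalar products. They must make

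$$\|r-r'\|_{L^2(\mu_0)}+\limsup_N\|g_N-r'(\bar a,F_N^\perp)\|_{L^2(U_N)}\tag{15}$$

arbitrarily small. Normalizing $g_N$ adds an error of the same order.

**One exponential tilt.** Fix $\lambda$, and put $\Psi(\theta)=\lambda^TF_N^\perp$ and $\sigma^2=\lambda^TK^\perp\lambda$.

Consider finitely many jointly Gaussian prior draws whose cross-covariances are $\rho_{uv}I$, with $\rho_{uv}\in[0,1]$. Apply the layer recursion of Appendix A.1 to all of them at once. Their values of $\Psi$ converge jointly, with moments, to a centered Gaussian with covariances $\mathcal K(\rho_{uv})$. The recursion shows that $\mathcal K$ is continuous on $[0,1]$, with $\mathcal K(1)=\sigma^2$.

At finite width, the Hermite expansion makes this covariance a power series in $\rho$. Its coefficients are nonnegative and have bounded sum. Taking subsequential limits of the coefficients gives $\mathcal K(\rho)=\sum_nw_n\rho^n$ for $\rho<1$, with $w_n\ge0$. Continuity extends the identity to $\rho=1$.

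In $\ell^2(w)$, let $\mathbf e_\rho=(\rho^n)_n$, so that $\langle\mathbf e_\rho,\mathbf e_{\rho'}\rangle=\mathcal K(\rho\rho')$. The vectors with $0\le\rho\le\sqrt\eta$ have dense span. Indeed, a vector orthogonal to all of them defines a power series that vanishes on an interval. Choose a finite combination $\mathbf e=\sum_uc_u\mathbf e_{\rho_u\sqrt\eta}$ close to $\mathbf e_1$, with $\rho_u\in[0,1]$.

Let $Y,G_0,G_1,\dots$ be independent prior draws, and put

$$\theta=\sqrt\eta\,Y+\sqrt{1-\eta}\,G_0,\qquad S=\sum_{u\ge1}c_u\Psi\big(\rho_uY+\sqrt{1-\rho_u^2}\,G_u\big).$$

Let $S'$ be a conditionally independent copy of $S$ given $\theta$. Then $(S,S',\Psi(\theta))$ has a centered Gaussian limit. In this limit, $\operatorname{Cov}(S,S')=\|\mathbf e\|^2$ and $\operatorname{Cov}(S,\Psi)=\langle\mathbf e,\mathbf e_1\rangle$.

Let $\sigma_S^2$ be the limiting variance of $S$. For a truncation level $R$, put

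$$f(S)=\min(R,e^{S-\sigma_S^2/2}),\qquad E_R=\min(R,e^{\Psi(\theta)-\sigma^2/2}),\qquad\bar f(\theta)=\mathbb E[f(S)\mid\theta].$$

Letting $N\to\infty$ and then $R\to\infty$ gives

$$\|\bar f-E_R\|^2_{L^2(U_N)}=\mathbb E\big[(f(S)-E_R)(f(S')-E_R)\big]\longrightarrow e^{\|\mathbf e\|^2}-2e^{\langle\mathbf e,\mathbf e_1\rangle}+e^{\|\mathbf e_1\|^2}.$$

The limit is arbitrarily small when $\mathbf e$ is close to $\mathbf e_1$.

The measure $\bar fU_N$ is the average of $f(S)\,\mathcal N(\sqrt\eta\,Y,(1-\eta)I)$, and each of these Gaussians is a scalar product. We make the average finite by sampling, as in Wyner's (1975) covering argument.

Let $n_\theta\le(D+d)N^2$ be the number of weights. The density of $\mathcal N(\sqrt\eta\,Y,(1-\eta)I)$ relative to $U_N$ has expected squared $L^2(U_N)$ norm $(1-\eta)^{-n_\theta}$. An average of $L=\lceil N(1-\eta)^{-n_\theta}\rceil$ independent samples therefore approximates $\bar f$ with expected squared error at most $R^2/N$. Fix a sample that attains this bound. Its log size is at most $2\eta n_\theta+\log N+1$.

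**Assembling the mixture.** The density $r$ is a finite sum of terms, each a step function $p_n(m)\ge0$ times one exponential tilt. Approximate each tilt as above, and let $r'$ use the truncated tilts.

Finally, replace $p_n(\bar a)$ by $p_n(\hat a)$, where $\hat a=N^{-1/2}\sum_i\mathrm{rd}\,a_i$. Under the prior, $\bar a$ is standard Gaussian and $\mathbb E(\bar a-\hat a)^2=\mathbb E(G-\mathrm{rd}\,G)^2$. A suitable finite grid thus makes $\|p_n(\bar a)-p_n(\hat a)\|_{L^2(U_N)}$ uniformly small. The step functions and truncated tilts are bounded, so (15) is arbitrarily small.

Each $p_n(\hat a)$ is a nonnegative combination of $e^{O(N)}$ indicators of product sets. Multiplying a scalar product by such an indicator leaves it a scalar product. The total log count is therefore at most $C\eta N^2$ for large $N$.

### E.3 Positivity and Gaussian regression

If $\Delta\le0$, Appendix E.2 would give $\log L_{\min}=o(N^2)$ at every positive tolerance. This contradicts Theorem 1(b), so $\Delta>0$.

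In Gaussian regression, $V(f)=\frac12(f-y)^T\Sigma_y^{-1}(f-y)$. Put

$$q(m)=\tfrac12(y-m\psi)^T(K^\perp+\Sigma_y)^{-1}(y-m\psi).$$

Completing squares gives

$$j(m)=q(m)+\tfrac12\operatorname{tr}(\Sigma_y^{-1}K^\perp),\qquad-\log\mathbb Ee^{-V(m\psi+\Gamma^\perp)}=q(m)+\tfrac12\log\det(I+\Sigma_y^{-1}K^\perp).$$

Their difference does not depend on $m$. Since $\Gamma$ has the law of $G\psi+\Gamma^\perp$ with independent summands, substitution in (3) gives (4). This completes the proof of Theorem 3. □
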